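\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Worst-Case Download Cost of Private Information Retrieval\\ with Non-Vanishing Error and Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private retrieval of one of $K$ messages of $L$ symbols from $N$ replicated databases has optimal worst-case download cost $\lceil L/C_K\rceil$, where $C_t=\frac{1-1/N}{1-N^{-t}}$. We ask how often a user with a smaller download budget must fail. For all $N,K\geq2$ and long messages, we show that a rate above $C_K$ is achievable with error probability $\epsilon$ if and only if $\epsilon\geq(1+N+\cdots+N^{K-1})^{-1}$, and that the capacity jumps at this threshold. When $\epsilon K$ is an integer, we show that the capacity is exactly $C_{(1-\epsilon)K}$, provided that either the answer lengths are fixed in advance or $(1-\epsilon)K>130N^3$. In these cases the best use of the allowed error is to ignore a random fraction $\epsilon$ of the messages. Both results extend to a maximal leakage of $\log\rho$ at each database, with $1-\epsilon$ replaced by $(1-\epsilon)/\rho$. The converses are not restricted to linear schemes, and they allow errors that depend on the message realizations.
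\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{CKGS} lets a user obtain one of $K$ messages, replicated at $N$ non-communicating databases, while hiding the choice from each database. Its capacity, the largest number of desired symbols per downloaded symbol, is $C_K$ \cite{SJcap}, where for real $t>0$ we write
\begin{equation}\label{eq:C}
C_t=\frac{1-1/N}{1-N^{-t}}.
\end{equation}
Sun and Jafar \cite{SJlen} treat the download as a hard budget, which must be met for every realization of the queries. They prove that messages of length $L$ require a budget of exactly $\lceil L/C_K\rceil$ symbols. We ask what a user who has less than this can still do. How often must retrieval fail, or how much privacy must be given up?

The hard budget is what makes the answer interesting. If only the expected download is charged, then any error probability $\epsilon>0$ raises the rate, because the user can stay silent with probability $\epsilon$. Any positive leakage raises it too, as shown in the work on weakly-private PIR \cite{Lin,ZGT,SATL}. Under a hard budget, a saving that occurs only occasionally is worth nothing. We find that the capacity stays at $C_K$ up to an explicit positive threshold, and jumps there (Theorem \ref{thm:threshold}). Beyond the threshold, our bounds depend on a single number $\kappa$, the probability that the user obtains the message divided by the probability that a database guesses its index. The capacity lies between $C_{\lceil\kappa\rceil}$ and $C_\kappa$ if the answer lengths are fixed (Theorem \ref{thm:fixed}), and also for query-dependent lengths if $\kappa>130N^3$ (Theorem \ref{thm:general}). In both cases this determines it at integer $\kappa$. To our knowledge, these are the first tight converses for this problem at a non-vanishing error probability. The closest earlier results are discussed after each theorem.

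{\it Notation: $[a:b]=\{a,\ldots,b\}$, which is empty if $b<a$. For a set $S$ and $\theta\notin S$, we write $S+\theta$ for $S\cup\{\theta\}$, and $W_S$ for $(W_k)_{k\in S}$. For real $z$, $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. The integers modulo $N$ are denoted by $\mathbb{Z}_N$.}

\section{Problem Statement}\label{sec:model}
Let $N,K,M\geq2$. The messages $W=(W_1,\ldots,W_K)$ are independent and uniform over $[0:M-1]^L$, and all of them are stored at each of $N$ databases. To retrieve $W_\theta$, the user draws a tuple of queries $(Q_1^{[\theta]},\ldots,Q_N^{[\theta]})$ from a finite set, independently of $W$. We regard the index of the database as part of its query. A query $q$ is answered by a string $a_q(W)$ of $\ell_q\geq0$ symbols from the $M$-ary alphabet, where $a_q$ is an arbitrary function. The user forms an estimate $\hat W_\theta$ as a function of $\theta$, the queries and the answers. As in \cite{SJlen}, the download cost is
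\begin{equation}
D=\max\sum_{n=1}^N\ell_{Q_n^{[\theta]}},
\end{equation}
where the maximum is over $\theta$ and all query tuples of positive probability. A scheme has \emph{fixed lengths} if $\ell_q$ depends only on the database. Different databases may have different lengths. The schemes of \cite{SJcap,SJlen} are of this kind.

For $0\leq\epsilon<1$ and $1\leq\rho\leq K$, an \emph{$(\epsilon,\rho)$-scheme} is one that satisfies
\begin{align}
\mbox{[Error]}\quad&\frac1K\sum_{\theta=1}^K\Pr(\hat W_\theta\neq W_\theta)\leq\epsilon,\label{eq:error}\\
\mbox{[Leakage]}\quad&\sum_q\max_{\theta}\Pr(Q_n^{[\theta]}=q)\leq\rho,\qquad\forall n\in[1:N].\label{eq:leak}
\end{align}
Condition (\ref{eq:leak}) says that the maximal leakage \cite{IWK} to each database is at most $\log\rho$. Equivalently, no database can guess a uniform $\theta$ with probability above $\rho/K$. Perfect privacy is the case $\rho=1$.

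Let $D_L(\epsilon,\rho)$ be the least download cost of an $(\epsilon,\rho)$-scheme, and let
\begin{equation}
C(\epsilon,\rho)=\limsup_{L\to\infty}\frac{L}{D_L(\epsilon,\rho)},\qquad\qquad\kappa=\frac{(1-\epsilon)K}{\rho}\in(0,K].
\end{equation}
Define $C^{\rm fix}(\epsilon,\rho)$ in the same way, using only schemes with fixed lengths. All results hold for every $M$.

We use one earlier result, the achievability part of \cite[Theorem 1]{SJlen}: for $j\geq1$ messages and all $L,M$, there is a perfectly private, zero-error scheme with fixed lengths and download cost $\lceil L/C_j\rceil$.

\section{Results}\label{sec:results}
\subsection{The Threshold for Exceeding Capacity}
Define
\begin{equation}
\epsilon^*=\frac{1}{1+N+\cdots+N^{K-1}}=\frac{N-1}{N^K-1}.
\end{equation}

\begin{theorem}\label{thm:threshold}
For all $N,K\geq2$, we have $C(\epsilon,\rho)=C_K$ if and only if $\kappa>(1-\epsilon^*)K$. More precisely:
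\begin{enumerate}
\item[(a)] If $\kappa>(1-\epsilon^*)K$, there is a constant $c\geq0$, independent of $L$ and $M$ and equal to $0$ when $\epsilon=0$, such that for every $L$,
\begin{equation}\label{eq:finite}
\frac{L}{C_K}-\frac{c}{\ln M}\leq D_L(\epsilon,\rho)\leq\left\lceil\frac{L}{C_K}\right\rceil.
\end{equation}
\item[(b)] If $\kappa\leq(1-\epsilon^*)K$, then $\displaystyle C(\epsilon,\rho)\geq C^{\rm fix}(\epsilon,\rho)\geq\frac{(N-1)(N^K-1)}{N(N^K-2)}>C_K$.
\end{enumerate}
\end{theorem}
The converse is proved in Section \ref{sec:conv1} and the achievability in Section \ref{sec:ach1}. We note some consequences.
\begin{enumerate}
\item With perfect privacy, the capacity equals $C_K$ exactly when $\epsilon<\epsilon^*$. For $N=K=2$, an error probability of $0.33$ leaves the capacity at $2/3$, while an error probability of $1/3$ permits rate $3/4$. So the strong converse fails for PIR, but the usual converse \cite{SJcap} extends to a whole interval of error probabilities. On that interval the saving is bounded by a constant number of symbols, with no term of order $\sqrt L$.
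\item The number $L/C_K$ is an integer multiple of $N^{1-K}$. Hence (\ref{eq:finite}) gives $D_L(\epsilon,\rho)=\lceil L/C_K\rceil$ for \emph{every} $L$ as soon as $\ln M>cN^{K-1}$. In particular, at zero error the formula of \cite{SJlen} remains exact for all $L$ and $M$ as long as
\[
\rho<1+\frac{1}{N+N^2+\cdots+N^{K-1}}.
\]
For every larger or equal value of $\rho$, it fails for all large $L$.
\item Reference \cite{SJldc} shows that the zero-error capacity under worst-case download is still $C_K$ if privacy is weakened to repudiation, which requires each query to be possible for every desired index. Theorem \ref{thm:threshold} allows queries that exclude some indices or reveal the index outright, and it allows errors. Another precursor is \cite[Theorem 2.7]{BEP}, which bounds how often a scheme with worst-case cost $L+1$ bits can download only $L$ bits.
\end{enumerate}

\subsection{Beyond the Threshold: Fixed Answer Lengths}
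\begin{theorem}\label{thm:fixed}
For all $N,K\geq2$ and all $\epsilon,\rho$,
\[
C_{\lceil\kappa\rceil}\leq C^{\rm fix}(\epsilon,\rho)\leq C_\kappa .
\]
In particular, $C^{\rm fix}(\epsilon,\rho)=C_\kappa$ whenever $\kappa$ is an integer.
\end{theorem}
The proof is in Section \ref{sec:fixed}.
\begin{enumerate}
\item With fixed lengths and perfect privacy, tolerating error probability $i/K$ is worth exactly as much as removing $i$ messages from the databases, for each $i\in[0:K-1]$.
\item The partition scheme of \cite[Section III]{Lin} splits the messages into $g$ equal groups and reveals the group of the desired message. It has $\epsilon=0$, $\rho=g$ and rate $C_{K/g}$. Theorem \ref{thm:fixed} shows that no scheme with fixed lengths does better.
\end{enumerate}

\subsection{Beyond the Threshold: Arbitrary Answer Lengths}
When the lengths may depend on the queries, the user can move the budget between the databases at random. This can help. Suppose that the user asks one uniformly chosen database for $W_\theta$ and asks the others for nothing. This scheme has
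\begin{equation}\label{eq:direct}
D=L,\qquad\epsilon=0,\qquad\rho=\frac{N+K-1}{N},\qquad\kappa=\frac{NK}{N+K-1}>1,
\end{equation}
so its rate exceeds $C_\kappa$. The next theorem bounds the advantage, and shows that $C_\kappa$ cannot be exceeded once $\kappa$ is large in terms of $N$ alone.

\begin{theorem}\label{thm:general}
Let $N,K\geq2$ and $j=\lceil\kappa\rceil$. Then $C(\epsilon,\rho)\geq C_j$, and the following hold.
\begin{enumerate}
\item[(a)] If $\kappa>N-1$, then $C(\epsilon,\rho)\leq C_{\kappa-N+1}$.
\item[(b)] If $\kappa>130N^3$, then $C(\epsilon,\rho)\leq C_\kappa$, with equality if and only if $\kappa$ is an integer.
\item[(c)] If $\kappa>130N^3$ and $j-\kappa\leq K^{-3}N^{-K-1}$, then $C(\epsilon,\rho)=C_j$. Moreover, (\ref{eq:finite}) holds with $C_j$ in place of $C_K$, for a constant $c$ that is independent of $L,M$ and is $0$ when $\epsilon=0$.
\end{enumerate}
\end{theorem}
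The proof is in Section \ref{sec:general}.
\begin{enumerate}
\item For fixed $N$ and $\kappa\geq N$, the excess of $C(\epsilon,\rho)$ over $1-1/N$ is $\Theta(N^{-\kappa})$. Thus a strong converse does hold in the limit of many messages. A perfectly private user who exceeds rate $1-1/N$ by a fixed margin succeeds with probability $O(1/K)$ as $L\to\infty$.
\item The shift $N-1$ in (a) cannot be reduced, because $\kappa\to N$ in (\ref{eq:direct}) as $K\to\infty$. For the same reason, $130N^3$ in (b) cannot be replaced by a number below $N$. We have not optimized this constant.
\item At zero error, whenever $K/\rho$ is an integer above $130N^3$, part (c) gives the exact cost $D_L(0,\rho)=\lceil L/C_{K/\rho}\rceil$ for all $L$ and $M$.
\end{enumerate}

\section{Proof of Theorem \ref{thm:threshold}: Converse}\label{sec:conv1}
All three converses begin by turning a scheme into an edge-colored hypergraph whose average degree is almost $\kappa$ or more. Representing decoding tuples by matchings is standard for locally decodable codes \cite{KT}. For linear two-query codes, \cite{GKST} bounds the size of these matchings by the edge-isoperimetric inequality of the hypercube. Our answers need not be linear, so there is no ambient cube. We use instead the recursion behind the converse of \cite{SJcap}, applied to each query tuple separately. To accommodate errors, we replace entropies by information densities, as in \cite{Han}.

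\subsection{Definitions}
\noindent{\bf [$\delta$-Systems]} Let $\delta$ be real. A \emph{$\delta$-system} has a finite vertex set $V$ and a nonempty set $E$ of edges. An edge is an $N$-element subset of $V$ together with a color in $[1:K]$, and edges of the same color are disjoint. Each vertex $v$ carries real numbers $x_v(S)$, $S\subseteq[1:K]$, which may be negative. Writing $x_e(S)=\sum_{v\in e}x_v(S)$, we require:
\begin{enumerate}
\item[(S1)] $x_v(S)$ is nondecreasing in $S$, and $x_v([1:K])=1$;
\item[(S2)] $x_e(\emptyset)\geq\delta$ for every edge $e$;
\item[(S3)] $x_v(S+\theta)\geq x_e(S)$ whenever $e$ has color $\theta\notin S$ and $v\in e$.
\end{enumerate}

\noindent{\bf [Degrees]} Let $\Gamma_v$ be the set of colors of the edges through $v$, and let $d_v=|\Gamma_v|$. The average degree is $d=N|E|/|V|$.

\medskip
\noindent{\bf [Active Vertices]} A vertex $v$ is \emph{active at $S$} if $S\cap\Gamma_v\neq\emptyset$. If $\theta\in S\cap\Gamma_v$ and $e$ is the edge of color $\theta$ through $v$, then $x_v(S)\geq x_v(\{\theta\})\geq x_e(\emptyset)$. Hence
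\begin{equation}\label{eq:active}
\delta\leq x_v(S)\leq1\qquad\mbox{if $v$ is active at $S$.}
\end{equation}

\noindent{\bf [Height]} If $\delta>0$, the \emph{height} of the system is $\lambda=1-\log_N\delta$. By (\ref{eq:active}), $\lambda\geq1$.

\subsection{From Schemes to Systems}
\begin{lemma}\label{lem:reduce}
Let $0<\kappa'<\kappa$. There is a constant $c\geq0$, independent of $L,M$ and equal to $0$ if $\epsilon=0$, such that every $(\epsilon,\rho)$-scheme with download cost $D$ yields a $\delta$-system with
\begin{equation}\label{eq:delta}
\delta=N-(N-1)\frac{D+c/\ln M}{L}.
\end{equation}
Its vertex set is partitioned into $V_1,\ldots,V_N$, every edge has one vertex in each part, and $|E|\geq\kappa'\max_n|V_n|$. In particular, $d\geq\kappa'$. If the scheme has fixed lengths, there are also numbers $\delta_1,\ldots,\delta_N$ with sum $\delta$ such that $x_v(\emptyset)\geq\delta_n$ for all $v\in V_n$.
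\end{lemma}
{\it Proof:} Suppose first that $\epsilon>0$. Define $\eta>0$ by
\begin{equation}\label{eq:eta}
NK2^KM^{-L\eta}=\frac{\kappa-\kappa'}{2K},
\end{equation}
and put $c=N(K+1)\eta L\ln M$, which does not depend on $L$ or $M$. For a realization $w$ of the messages, let
\[
\imath_q(S)=-\frac1L\log_M\Pr\big(a_q(W)=a_q(w)\mid W_S=w_S\big).
\]
Note that $\imath_q([1:K])=0$. Consider a tuple $(q_1,\ldots,q_N)$ that has positive probability when $W_\theta$ is desired. Call it \emph{good for $\theta$} at $w$ if the user decodes $w_\theta$ correctly from its answers and, for all $m\in[1:N]$,
\begin{align}
\imath_{q_m}(S+\phi)&\leq\imath_{q_m}(S)+\eta&&\mbox{for all $S$ and all $\phi\notin S$},\label{eq:g1}\\
\imath_{q_m}(\emptyset)&\leq\ell_{q_m}/L+\eta,\label{eq:g2}\\
1+\imath_{q_m}(S+\theta)&\leq\sum_{n=1}^N\imath_{q_n}(S)+\eta&&\mbox{for all $S\not\ni\theta$}.\label{eq:g3}
\end{align}
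Fix $\theta$ and the tuple, and let $w$ be uniform. We claim that, for each single inequality in this list, the probability that it fails while decoding is correct is at most $M^{-L\eta}$.

If (\ref{eq:g1}) fails, the answer $a$ to $q_m$ satisfies $\Pr(a\mid w_{S+\phi})<M^{-L\eta}\Pr(a\mid w_S)$. Condition on $w_{S+\phi}$ and sum over such $a$. If (\ref{eq:g2}) fails, the answer has probability below $M^{-L\eta}M^{-\ell_{q_m}}$, and there are at most $M^{\ell_{q_m}}$ answers. For (\ref{eq:g3}), condition on $w_S$. If it fails, then $w_\theta$ and the answers $(a_1,\ldots,a_N)$ satisfy
\[
\Pr(w_\theta,a_1,\ldots,a_N\mid w_S)\leq M^{-L}\Pr(a_m\mid w_{S+\theta})<M^{-L\eta}\prod_{n=1}^N\Pr(a_n\mid w_S).
\]
For each answer tuple, at most one value of $w_\theta$ is decoded correctly. Summing over the answer tuples proves the claim.

The list contains $N(K2^{K-1}+1+2^{K-1})\leq NK2^K$ inequalities. By (\ref{eq:error}), (\ref{eq:eta}) and averaging, there is a realization $w$ for which
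\begin{equation}\label{eq:goodmass}
\sum_{\theta=1}^K\Pr\big((Q_1^{[\theta]},\ldots,Q_N^{[\theta]})\mbox{ is good for }\theta\big)\geq\rho\kappa-\frac{\kappa-\kappa'}{2}>\rho\kappa'.
\end{equation}
Fix this $w$.

If $\epsilon=0$, take instead $\eta=c=0$ and $\imath_q(S)=H(a_q(W)\mid W_S)/L$, with entropy in $M$-ary units. Then (\ref{eq:g1}) and (\ref{eq:g2}) are immediate. Inequality (\ref{eq:g3}) holds because the $N$ answers determine $W_\theta$ and $a_{q_m}(W)$. We call every tuple of positive probability good, so the left side of (\ref{eq:goodmass}) is $K>\rho\kappa'$.

We now build the hypergraph. Let $Z$ be a large integer. For each $\theta$ and each tuple that is good for $\theta$ and has probability $p$ under $\theta$, create $\lfloor Zp\rfloor$ edges of color $\theta$. If $n_\theta(q)$ edges of color $\theta$ use the query $q$, create $\max_\theta n_\theta(q)$ vertices that are copies of $q$. Assign distinct copies to the edges of any one color. Let $V_n$ consist of the copies of the queries to database $n$. By (\ref{eq:leak}), $|V_n|\leq Z\rho$. By (\ref{eq:goodmass}), $|E|\geq Z\rho\kappa'$ for large $Z$.

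For a copy $v$ of $q$, set
\[
x_v(S)=1-(N-1)\big(\imath_q(S)+(K-|S|)\eta\big).
\]
Property (S1) follows from (\ref{eq:g1}). By (\ref{eq:g2}),
\[
x_v(\emptyset)\geq1-(N-1)\big(\ell_q/L+(K+1)\eta\big).
\]
Summing over an edge gives (S2). For fixed lengths, the right side is the required $\delta_n$. Finally, let $e$ have color $\theta\notin S$, and let $v\in e$ be a copy of $q_m$. By (\ref{eq:g3}),
\[
x_e(S)\leq N-(N-1)\big(1+\imath_{q_m}(S+\theta)-\eta+N(K-|S|)\eta\big)\leq x_v(S+\theta),
\]
which is (S3).\hfill\QED

\medskip
By (\ref{eq:C}) and (\ref{eq:delta}), for every $t>0$,
\begin{equation}\label{eq:translate}
\delta\leq N^{1-t}\quad\Longleftrightarrow\quad D\geq\frac{L}{C_t}-\frac{c}{\ln M}.
\end{equation}
So, to prove the bound on the right, we may assume that $\delta>0$ and show that $\lambda\geq t$.

\subsection{Counting Missing Colors}
\begin{lemma}\label{lem:threshold}
A $\delta$-system with $\delta>N^{1-K}$ has $d\leq(1-\epsilon^*)K$.
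\end{lemma}
{\it Proof:} Let $m_\theta$ be the number of vertices with $\theta\notin\Gamma_v$, and let
\[
U(S)=\{v:\ x_v(S)\leq N^{|S|-K}\}.
\]
Suppose that $v\in U(S+\theta)$ lies on an edge $e$ of color $\theta$. Then $x_e(S)\leq N^{|S|+1-K}$ by (S3), so $e$ contains a vertex of $U(S)$. For $S=\emptyset$, such an edge would contradict (S2). Since edges of one color are disjoint,
\[
|U(S+\theta)|\leq m_\theta+N|U(S)|,\qquad\qquad|U(\{\theta\})|\leq m_\theta.
\]
Also $U([1:K])=V$. Hence every ordering $\theta_1,\ldots,\theta_K$ of the colors satisfies $|V|\leq\sum_{i=1}^KN^{K-i}m_{\theta_i}$. The mean of the $m_\theta$ is $(1-d/K)|V|$, so averaging over the orderings gives $1\leq(1-d/K)/\epsilon^*$.\hfill\QED

\medskip
If $\kappa>(1-\epsilon^*)K$, apply Lemma \ref{lem:reduce} with $\kappa'$ strictly between these two numbers. Lemma \ref{lem:threshold} forces $\delta\leq N^{1-K}$, and (\ref{eq:translate}) gives the lower bound in (\ref{eq:finite}).

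\section{Proof of Theorem \ref{thm:threshold}: Achievability}\label{sec:ach1}
The upper bound in (\ref{eq:finite}) is attained by the scheme of \cite{SJlen}, so only part (b) remains. We start from the code of Tian, Sun and Chen \cite{TSC}, whose queries are the points of $\mathbb{Z}_N^K$. We run translates of it on different parts of the messages, in the spirit of the averaging technique of \cite[Section 3.5]{BEP}. The new step is to remove one point both from the set of queries and from the set of translates.

\subsection{Example}
\subsubsection*{$K=2$ Messages, $N=2$ Databases, $L=3$ Symbols Per Message}
Write $W_1=(a_1,a_2,a_3)$ and $W_2=(b_1,b_2,b_3)$. There are three queries, with the following answers. Sums are modulo $M$.
\[
\begin{array}{|c|c|c|}\hline
\mathsf{X}&\mathsf{Y}&\mathsf{Z}\\\hline
a_1+b_1&b_1&a_2+b_2\\
a_3&a_2&b_3\\\hline
\end{array}
\]
For $\theta=1$, the user sends $(\mathsf X,\mathsf Y)$, $(\mathsf Y,\mathsf X)$ or $(\mathsf Z,\mathsf Z)$, each with probability $1/3$. For $\theta=2$, the choices are $(\mathsf Z,\mathsf Y)$, $(\mathsf Y,\mathsf Z)$ and $(\mathsf X,\mathsf X)$. Each database sees a uniform query in both cases, and the first two choices recover the desired message. Thus $\epsilon=1/3$, $\rho=1$ and $D=4$, whereas zero error requires $D=5$.

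\subsection{The General Scheme}
Let $G=\mathbb{Z}_N^K\setminus\{0\}$ and $L=(N-1)|G|$. Label the symbols of $W_k$ as $W_k(u,i)$, with $u\in G$ and $i\in\mathbb{Z}_N\setminus\{0\}$, and put $W_k(u,0)=0$. A query is a point $v\in G$. Its answer consists of the $|G|-1$ symbols
\[
A_v(u)=\sum_{k=1}^KW_k(u,v_k-u_k)\pmod M,\qquad u\in G\setminus\{v\}.
\]
The remaining value $A_v(v)=0$ need not be sent.

Let ${\bf 1}_\theta$ be the $\theta$-th unit vector. The user draws $v$ uniformly from $G$. If $v$ is a multiple of ${\bf 1}_\theta$, the user sends $v$ to every database and declares failure. Otherwise, the user sends $v+n{\bf 1}_\theta\in G$ to database $n$.

\subsection{Proof of Correctness, Privacy and Rate}
Failure is declared with probability $(N-1)/|G|=\epsilon^*$. In every other case the user knows, for all $u\in G$ and $n\in[1:N]$,
\[
A_{v+n{\bf 1}_\theta}(u)=W_\theta(u,v_\theta+n-u_\theta)+\sum_{k\neq\theta}W_k(u,v_k-u_k).
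\]
As $n$ varies, $v_\theta+n-u_\theta$ runs through $\mathbb{Z}_N$. The value $0$ reveals the last sum, and subtracting it from the other values yields all $W_\theta(u,i)$.

For each $n$ and $\theta$, the map from $v$ to the query of database $n$ is a permutation of $G$. Each query is therefore uniform, and privacy is perfect. The lengths are fixed and $D=N(|G|-1)$, so the rate is
\[
\frac{N-1}{N}\cdot\frac{N^K-1}{N^K-2}>\frac{N-1}{N}\cdot\frac{N^K}{N^K-1}=C_K.
\]
Longer messages are padded and cut into blocks, and the \emph{same} queries are used for all blocks. The failure probability is unchanged, and the rate tends to the displayed value as $L\to\infty$. Theorem \ref{thm:threshold}(b) now follows from the next lemma with $\pi=1-\epsilon^*$.

\begin{lemma}\label{lem:reweight}
Suppose that a perfectly private scheme has, for each $\theta$, a set of query tuples of probability $\pi$ on which decoding is always correct. If $\kappa\leq\pi K$, then changing only the query probabilities turns it into an $(\epsilon,\rho)$-scheme, with no increase in download cost.
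\end{lemma}
{\it Proof:} If $1-\epsilon\leq\pi$, no change is needed. Otherwise, multiply the probabilities of the tuples in the given set by $(1-\epsilon)/\pi\leq\rho$, and those of the other tuples by $\epsilon/(1-\pi)<1$. The error probability is now at most $\epsilon$. Each query has at most $\rho$ times its original probability, which did not depend on $\theta$. This gives (\ref{eq:leak}).\hfill\QED

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:fixed}
\subsection{Converse}
Take a scheme with fixed lengths and the system of Lemma \ref{lem:reduce}, and assume $\delta>0$. Put $m=\max_n|V_n|$. We show that $|E|\leq m\lambda$. This gives $\lambda\geq\kappa'$, and the converse follows from (\ref{eq:translate}) by letting $L\to\infty$ and then $\kappa'\to\kappa$.

If all values are positive, then by (S3) each edge multiplies the geometric mean of its values by at least $N$. Since some $\delta_n$ may be negative, we first raise the initial values, and then account for the change. Define
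\[
b_n=\max\Big(1,\frac{\delta_n}{\delta}\Big),\qquad r_n=b_n-\frac{\delta_n}{\delta},\qquad r=\sum_nr_n=\sum_nb_n-1>0,\qquad\mu=\frac1N\sum_n\log_Nb_n.
\]
For $v\in V_n$, let $y_v(S)=x_v(S)/\delta$ if $v$ is active at $S$, and $y_v(S)=b_n$ otherwise. By (S1) and (\ref{eq:active}), $y_v$ is nondecreasing and $b_n\leq y_v(S)\leq1/\delta$.

Add the colors to $S$ in increasing order. Consider an edge $e=\{v_1,\ldots,v_N\}$ of color $\theta$, with $v_n\in V_n$, and let $S=[1:\theta-1]$. Let $Y$ and $g$ be the sum and the geometric mean of the $y_{v_n}(S)$, and put
\[
t_e=\frac1r\sum_{n:\ v_n\text{ inactive at }S}r_n\in[0,1].
\]
We have $Y\geq Ng$. Since $b_n\geq1$, we also have
\[
Y-r=1+\sum_n\big(y_{v_n}(S)-b_n\big)\geq\max_n\frac{y_{v_n}(S)}{b_n}\geq N^{-\mu}g.
\]
Therefore, by (S3), every $v\in e$ satisfies
\[
y_v(S+\theta)\geq Y-t_er\geq Y^{1-t_e}(Y-r)^{t_e}\geq N^{1-t_e(1+\mu)}g.
\]
So this edge increases $\sum_v\log_Ny_v$ by at least $N(1-t_e(1+\mu))$.

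A vertex contributes to $t_e$ only for the first edge through it, so $\sum_et_e\leq\sum_nr_n|V_n|/r\leq m$. On the other hand, the total increase of $\sum_v\log_Ny_v$ is at most $m\sum_n\log_N\frac{1}{\delta b_n}=mN(\lambda-1-\mu)$. Hence
\[
|E|-m(1+\mu)\leq m(\lambda-1-\mu),
\]
that is, $|E|\leq m\lambda$.

\subsection{Achievability}\label{sec:subset}
Let $j=\lceil\kappa\rceil$. The user chooses a uniform $j$-element set $J\subseteq[1:K]$, independently of $\theta$, and announces it to all databases. (Restricting retrieval to a subset of the messages is a familiar device in weakly-private PIR \cite{Lin,Lin1}.) The user then runs the scheme of \cite{SJlen} on the messages in $J$, retrieving $W_\theta$ if $\theta\in J$ and $W_{\min J}$ otherwise. This scheme is perfectly private, has fixed lengths, and is correct whenever $\theta\in J$. Lemma \ref{lem:reweight} with $\pi=j/K$ gives an $(\epsilon,\rho)$-scheme with fixed lengths and
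\begin{equation}\label{eq:subset}
D\leq\lceil L/C_j\rceil\qquad\mbox{for every }L.
\end{equation}

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}
All achievability claims follow from (\ref{eq:subset}). The converse rests on the following lemma, in which no lower bound on an individual $x_v(\emptyset)$ is available.

\begin{lemma}\label{lem:main}
Consider a $\delta$-system with $\delta>0$, height $\lambda$ and average degree $d$. Let $B=(N-1)K^3N^K$.
\begin{enumerate}
\item[(i)] We always have $d\leq\lambda+N-1$.
\item[(ii)] If $d\geq130N^3$, then $d-\lfloor\lambda\rfloor\leq B(\lambda-d)$. In particular, $d\leq\lambda$.
\end{enumerate}
\end{lemma}
We again add the colors one at a time, now in random order. The geometric mean argument loses only on edges that join active and inactive vertices. Such an edge contains two vertices with different color sets. We will show that this difference forces a surplus in nearby inequalities, and that for large degrees the surplus exceeds the loss.

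\subsection{A Potential Function and Proof of Lemma \ref{lem:main}(i)}
Deleting a vertex of degree less than $d/N=|E|/|V|$, together with its edges, leaves a $\delta$-system of larger average degree. Both conclusions become stronger as $d$ increases. We may therefore assume that $d_v\geq d/N>0$ for every $v$. Define
\[
\psi_v(S)=\begin{cases}1+\log_N\big(x_v(S)/\delta\big)&\mbox{if $v$ is active at $S$,}\\0&\mbox{otherwise.}\end{cases}
\]
This function is nondecreasing, it is at least $1$ when $v$ is active, and $\psi_v([1:K])=\lambda$. For $\theta\notin S$ and an edge $e$ of color $\theta$, put
\[
\Delta_v(S,\theta)=\psi_v(S+\theta)-\psi_v(S)\geq0,\qquad\qquad\sigma_e(S)=\sum_{v\in e}\Delta_v(S,\theta)-N.
\]

Suppose that all vertices of $e$ are active at $S$. Let
\[
z_{e,v}(S)=\ln\frac{x_e(S)}{Nx_v(S)},\qquad\qquad h(z)=z+\exp(-z)-1\geq0.
\]
By (S3), and because $\sum_{v\in e}\exp(-z_{e,v}(S))=N$,
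\begin{align}
\Delta_v(S,\theta)\ln N&\geq\ln N+z_{e,v}(S)\qquad\mbox{for }v\in e,\label{eq:step}\\
\sigma_e(S)\ln N&\geq\sum_{v\in e}z_{e,v}(S)=\sum_{v\in e}h\big(z_{e,v}(S)\big)\geq0.\label{eq:slack}
\end{align}
Suppose instead that exactly $i\geq1$ vertices of $e$ are inactive at $S$. Each of them has $\Delta_v(S,\theta)\geq1$, so
\begin{equation}\label{eq:mixed}
\sigma_e(S)\geq-(N-i).
\end{equation}

Give the colors independent arrival times, uniform on $[0,1]$. Let $S_\theta$ be the set of colors that arrive before $\theta$, and write $\sigma_e=\sigma_e(S_\theta)$ for an edge of color $\theta$. The increments of each $\psi_v$ sum to $\lambda$, and $N|E|=d|V|$. Therefore
\begin{equation}\label{eq:telescope}
(\lambda-d)|V|=\sum_e\sigma_e+\sum_v\sum_{\theta\notin\Gamma_v}\Delta_v(S_\theta,\theta).
\end{equation}
Each vertex is inactive at the arrival of only one of its edges. By (\ref{eq:slack}) and (\ref{eq:mixed}), at most $|V|$ of the $\sigma_e$ are negative, and each is at least $-(N-1)$. This proves (i).

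\subsection{Defects}
From now on $d\geq130N^3$, so every degree is at least $d_0=130N^2$. Define the expected surpluses
\[
s_e=\E\,\sigma_e^+,\qquad s_{v,\theta}=\E\,\Delta_v(S_\theta,\theta)\quad(\theta\notin\Gamma_v),\qquad P=\sum_es_e+\sum_v\sum_{\theta\notin\Gamma_v}s_{v,\theta}.
\]
A \emph{defect} is a tuple $(e,u,v,\phi)$ with $u,v\in e$ and $\phi\in\Gamma_u\setminus\Gamma_v$. Its \emph{weight} is $1/(d_v|\Gamma_u\cup\Gamma_v|)$, and its \emph{side edge} $e'$ is the edge of color $\phi$ through $u$. Let $\Omega$ be the total weight of all defects.

Let $e$ have color $\theta$. By (\ref{eq:slack}) and (\ref{eq:mixed}), $\sigma_e^-$ is at most the number of ordered pairs $u,v\in e$ with $u$ active and $v$ inactive at $S_\theta$. For a given pair, this event means that $\theta$ arrives first in $\Gamma_v$ but not first in $\Gamma_u\cup\Gamma_v$. Its probability is
\begin{equation}\label{eq:pair}
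\frac{1}{d_v}-\frac{1}{|\Gamma_u\cup\Gamma_v|}=\frac{|\Gamma_u\setminus\Gamma_v|}{d_v|\Gamma_u\cup\Gamma_v|},
\end{equation}
which is the total weight of the defects $(e,u,v,\cdot)$. Thus $\sum_e\E\,\sigma_e^-\leq\Omega$, and taking expectations in (\ref{eq:telescope}) gives
\begin{equation}\label{eq:balance}
(\lambda-d)|V|\geq P-\Omega.
\end{equation}

\begin{lemma}\label{lem:defect}
Every defect $(e,u,v,\phi)$ with side edge $e'$ satisfies $s_e+s_{e'}+s_{v,\phi}\geq1/65$.
\end{lemma}
{\it Proof:} We use the inequality
\begin{equation}\label{eq:h}
|z|\leq8h(z)+\tfrac1{15}\qquad\mbox{for all real }z.
\end{equation}
Indeed, $z-8h(z)$ is maximized at $z=\ln\frac87$, where it equals $1-7\ln\frac87<\frac1{15}$, and $h(-z)\geq h(z)$ for $z\geq0$.

Let $\theta$ be the color of $e$. Then $\theta\neq\phi$, since $\theta\in\Gamma_v$. Suppose that $S$ contains neither $\theta$ nor $\phi$, and that all vertices of $e\cup e'$ are active at $S$. Computing the change of $\ln(x_u/x_v)$ from $S$ to $S+\phi$ in two ways gives
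\[
\big(\Delta_u(S,\phi)-\Delta_v(S,\phi)\big)\ln N=z_{e,v}(S+\phi)-z_{e,u}(S+\phi)-z_{e,v}(S)+z_{e,u}(S).
\]
By (\ref{eq:step}) for the edge $e'$, we have $\Delta_u(S,\phi)\ln N\geq\ln N+z_{e',u}(S)$. Bound each of the five $z$-terms by (\ref{eq:h}), and then use (\ref{eq:slack}). The result is
\[
\ln N\leq\Big(\Delta_v(S,\phi)+8\sigma_e(S)+8\sigma_e(S+\phi)+8\sigma_{e'}(S)\Big)\ln N+\tfrac13.
\]
Since $\frac13<\frac12\ln2$, it follows that
\begin{equation}\label{eq:local}
\sigma_e(S)+\sigma_e(S+\phi)+\sigma_{e'}(S)+\Delta_v(S,\phi)\geq\tfrac1{16}.
\end{equation}

Let $T_p$ contain each color other than $\theta,\phi$ independently with probability $p$. Given that $\theta$ arrives at time $p$, the set $S_\theta$ is distributed as $T_p$ with probability $1-p$, and as $T_p+\phi$ with probability $p$. Likewise, given that $\phi$ arrives at time $p$, the set $S_\phi$ is distributed as $T_p$ with probability $1-p$. Hence
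\[
s_e+s_{e'}+s_{v,\phi}\geq\int_0^1\min(p,1-p)\,\E\Big[\sigma_e(T_p)^++\sigma_e(T_p+\phi)^++\sigma_{e'}(T_p)^++\Delta_v(T_p,\phi)\Big]dp.
\]
The probability that some vertex of $e\cup e'$ is inactive at $T_p$ is at most $2N(1-p)^{d_0-2}$. By (\ref{eq:local}), the integral is at least
\[
\frac1{16}\left(\frac14-2N\int_0^1p(1-p)^{d_0-2}dp\right)=\frac1{64}-\frac{N}{8d_0(d_0-1)}\geq\frac1{65}.
\]
\hfill\QED

\subsection{Proof of Lemma \ref{lem:main}(ii)}
Multiply the inequality of Lemma \ref{lem:defect} by the weight of the defect, and sum over all defects. Each surplus then appears with a small coefficient, as follows.
\begin{enumerate}
\item The defects with a given edge $e$ have total weight at most $N(N-1)/d_0$, by (\ref{eq:pair}).
\item Consider the defects with a given side edge $e'$, which determines $\phi$. There are $N$ choices of $u$, then at most $d_u$ choices of $e$, and then at most $N-1$ choices of $v$. Each such defect has weight at most $1/(d_0d_u)$. Their total weight is at most $N(N-1)/d_0$.
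\item There are at most $(N-1)d_v$ defects with given $v$ and $\phi$, each of weight at most $1/d_v^2$. Their total weight is at most $(N-1)/d_0$.
\end{enumerate}
Therefore
\[
\Omega\leq65\cdot\frac{2N(N-1)}{d_0}\,P=\frac{N-1}{N}\,P.
\]
So $P-\Omega\geq\Omega/(N-1)$, and (\ref{eq:balance}) yields
\begin{equation}\label{eq:omega}
\Omega\leq(N-1)(\lambda-d)|V|.
\end{equation}
This already shows that $d\leq\lambda$.

To finish, we show that if there are few defects, then most degrees are at most $\lfloor\lambda\rfloor$. Call an edge \emph{uneven} if its vertices do not all have the same color set. An uneven edge carries a defect, and every defect has weight at least $K^{-2}$. So there are at most $K^2\Omega$ uneven edges.

Let $F_0=\emptyset$. Obtain $F_\theta$ from $F_{\theta-1}$ by adding the vertices of every edge of color $\theta$ that is uneven or meets $F_{\theta-1}$. If $n_\theta$ edges of color $\theta$ are uneven, then $|F_\theta|\leq N(|F_{\theta-1}|+n_\theta)$. Hence $|F_K|\leq N^KK^2\Omega$. We claim that
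\begin{equation}\label{eq:regular}
\psi_v([1:\theta])\geq|\Gamma_v\cap[1:\theta]|\qquad\mbox{for all }v\notin F_\theta.
\end{equation}
This is trivial for $\theta=0$. If $\theta\notin\Gamma_v$, the induction step follows from monotonicity. Otherwise, the edge $e$ of color $\theta$ through $v$ avoids $F_{\theta-1}$, and all its vertices have color set $\Gamma_v$. Let $i=|\Gamma_v\cap[1:\theta-1]|$. If $i=0$, then (\ref{eq:regular}) holds because $v$ is active at $[1:\theta]$. If $i\geq1$, then by induction each $u\in e$ has $x_u([1:\theta-1])\geq\delta N^{i-1}$. By (S3), $x_v([1:\theta])\geq\delta N^i$, which proves (\ref{eq:regular}).

Taking $\theta=K$ shows that $d_v\leq\lfloor\lambda\rfloor$ outside $F_K$. Every degree is at most $K$, so by (\ref{eq:omega}),
\[
d-\lfloor\lambda\rfloor\leq\frac{K|F_K|}{|V|}\leq\frac{K^3N^K\Omega}{|V|}\leq B(\lambda-d).
\]
\hfill\QED

\subsection{Completing the Converse}
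Apply Lemma \ref{lem:reduce} with $\kappa'<\kappa$, and assume $\delta>0$ as before. Lemma \ref{lem:main}(i) gives $\lambda\geq\kappa'-N+1$. Part (a) follows from (\ref{eq:translate}) by letting $L\to\infty$ and then $\kappa'\to\kappa$.

For (b) and (c), take $130N^3\leq\kappa'<\kappa$. Either $\lambda\geq j$ or $\lfloor\lambda\rfloor\leq j-1$. Since $d\geq\kappa'$, Lemma \ref{lem:main}(ii) gives
\begin{equation}\label{eq:final}
\lambda\geq\min\left\{j,\ \kappa'+\frac{1-(j-\kappa')}{B}\right\}.
\end{equation}
Under the hypothesis of (c), we have $j-\kappa\leq K^{-3}N^{-K-1}<1/(B+1)$. We can thus choose $\kappa'$ with $j-\kappa'\leq1/(B+1)$. Then (\ref{eq:final}) gives $\lambda\geq j$, and (c) follows from (\ref{eq:translate}) and (\ref{eq:subset}). This includes the integer case of (b).

If $\kappa$ is not an integer, then for $\kappa'$ close enough to $\kappa$, the right side of (\ref{eq:final}) is a number $t>\kappa$ that does not depend on $L$. By (\ref{eq:translate}), $C(\epsilon,\rho)\leq C_t<C_\kappa$. This completes the proof of (b).

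\section{Conclusion}
Under a worst-case download budget, error and leakage leave the capacity of PIR unchanged until $(1-\epsilon)/\rho$ falls to $1-(1+N+\cdots+N^{K-1})^{-1}$, where it jumps. When $\kappa=(1-\epsilon)K/\rho$ is an integer, the capacity is that of ordinary PIR with $\kappa$ messages, provided that the answer lengths are fixed or $\kappa>130N^3$.

For most non-integer values of $\kappa$, and for small $\kappa$ with query-dependent lengths, we have given bounds and not the exact capacity. The scheme of Section \ref{sec:ach1} suggests what may lie in between. It can be run on other subsets $G$ of $\mathbb{Z}_N^K$, and it succeeds when the line through the chosen point in the desired direction is contained in $G$. Its rate depends only on $|G|$, so choosing $G$ is an isoperimetric problem. We do not know whether these schemes attain $C^{\rm fix}(\epsilon,\rho)$ for every $\kappa$.

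\end{document}
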